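\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\out}{\widehat{\theta}}

\title{A Leave-One-Out Proof of the Generalization Bound\\ for Learning with a Distribution of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EMGNN algorithm of Lee, Ji, Xia and Tay trains a graph neural network by gradient steps on sampled graphs, each carrying a weight that may be negative. Their main theorem bounds the expected gap between the sampled objective and the true one. Its proof modifies the uniform stability analysis of Hardt, Recht and Singer and draws on six of their results. We give a self-contained proof of about half a page. We leave out one update, bound the effect by a product of independent random variables, and average over the omitted update. The same argument removes two conditions on the step-sizes and gives an exponent that does not depend on the sampling distribution.
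\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) usually learn from one graph, although its edges and weights may be unreliable. To account for this, \citet{lee} introduced EMGNN, an Expectation-Maximization (EM) algorithm that learns a distribution of graphs together with the network parameters. Its M-step has access to the objective only through $T$ sampled graphs. Their main theorem \citep[Theorem~2]{lee} justifies this step: at the output of the algorithm, the expected sampled and true objectives differ by at most a negative power of $T$.

Because the weights have both signs, some sampled losses are concave, and gradient steps on them push nearby points apart. \citet{lee} handle this by reworking the proof of \citet[Theorem~3.12]{hrs}. They reduce to uniform stability, couple two runs, and condition on their agreement up to a burn-in time. A recursion with three cases is then solved and the burn-in time is optimized. The convex case rests on the co-coercivity of gradients. The closest other analyses also build on \citet{hrs} (cf.\ Appendix~\ref{sec:related}, where we credit the ideas we borrow).

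Our starting point is that the M-step uses each sample exactly once. Leaving out one update therefore perturbs the run once, and the later updates magnify this perturbation by at most a product of independent factors. No second sample, conditioning, case distinction or co-coercivity is needed. The contributions of this note are:
\begin{itemize}
\item We prove the main theorem of \citet{lee} from the monotonicity of a convex gradient, independence and the Cauchy--Schwarz inequality. No result on algorithmic stability is used.
\item With no additional work, we obtain a better exponent under weaker conditions on the step-sizes.
\item Separately, we give a short proof of their other result, on the continuity of expected features, with a necessary correction.
\end{itemize}
Appendix~\ref{sec:notation} lists the symbols. The complete proof of the main theorem is in Appendix~\ref{sec:proof}.

\section{Preliminaries}

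\subsection{Smooth Convex Losses}

Network parameters lie in a closed convex set $\Theta\subseteq\R^d$, possibly all of $\R^d$. The nearest-point projection $\Pi$ onto $\Theta$ does not increase distances. All functions are assumed measurable, and $y^-=\max\{-y,0\}$.

\begin{Definition}
A differentiable function $h$ on $\Theta$ is called \emph{$\alpha$-Lipschitz} when $\norm{\nabla h}\le\alpha$, and \emph{$\beta$-smooth} when $\norm{\nabla h(\theta)-\nabla h(\theta')}\le\beta\norm{\theta-\theta'}$ for all $\theta,\theta'$.
\end{Definition}

If $h$ is convex and $\beta$-smooth, then $u=\theta-\theta'$ and $v=\nabla h(\theta)-\nabla h(\theta')$ satisfy
\begin{equation}\label{eq:mono}
\norm{v}\le\beta\norm{u},\qquad 0\le\langle u,v\rangle\le\beta\norm{u}^2 .
\end{equation}
The lower bound holds because the slope of $h$ along a segment is non-decreasing.

\subsection{GNNs on Parametrized Graphs}

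Each $\lambda$ in a sample space $\Lambda$ specifies a graph on a fixed node set, with shift operator $S_\lambda$. Given node features $\mathbf{x}$, weight matrices $W^k$ and an entrywise Lipschitz activation $\sigma$, the basic $K$-layer GNN computes
\begin{equation}\label{eq:gnn}
H_0(\lambda)=\mathbf{x},\qquad H_k(\lambda)=\sigma\big(S_\lambda H_{k-1}(\lambda)W^k\big),\quad 1\le k\le K.
\end{equation}
This form matters only in Section~\ref{sec:cont}. Elsewhere, the network enters through its loss $L(\lambda,\theta)$ on the graph $\lambda$ with parameters $\theta$.

\section{The Problem Formulation}

\subsection{The M-step}

At the start of an M-step, we are given a point $\theta_0\in\Theta$ and three probability densities on $\Lambda$: a posterior $p_t$, a prior $p_0$ and a proposal $q>0$. Put
\[
w(\lambda)=\frac{p_t(\lambda)-p_0(\lambda)}{q(\lambda)},\qquad
f(\lambda,\theta)=w(\lambda)L(\lambda,\theta),\qquad
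J(\theta)=\E_{\lambda\sim q}[f(\lambda,\theta)].
\]
The inner loop of \citet[Algorithm~1]{lee} draws $\lambda_1,\dots,\lambda_T$ independently from $q$ and makes one update with each (our $T$ is their $T'$). With step-sizes $a_j\ge0$, its output is
\[
\out=\Gamma_T\circ\dots\circ\Gamma_1(\theta_0),\qquad
\Gamma_j(\theta)=\Pi\big(\theta-a_j\nabla f(\lambda_j,\theta)\big).
\]
The original algorithm has no projection. It is the case in which $\Theta=\R^d$, or in which the steps stay in $\Theta$. The quantity to be bounded is the \emph{generalization gap}
\[
\Delta=\E\Big[\frac1T\sum_{i=1}^T f(\lambda_i,\out)-J(\out)\Big].
\]

\subsection{The Assumptions}\label{sec:assume}

\citet{lee} normalize the loss so that $f$ takes values in $[0,1]$. We need this only at the output, and assume throughout that
\begin{equation}\label{eq:bounded}
f(\lambda,\out)\in[0,1]\quad\text{for every $\lambda$ and every possible output $\out$.}
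\end{equation}
With $\lambda\sim q$, define
\[
b_1=\mathbb{P}(w\ge0),\qquad b_2=\E|w|,\qquad b_3=(\E[w^2])^{1/2},\qquad \gamma=\sup_\lambda 1/q(\lambda).
\]
The constants $b_1,b_2,\gamma$ are those of \citet{lee}, and we take $\gamma$ to be finite. Since $p_t$ and $p_0$ both have total mass one, $\E[w]=0$ and $\E[w^-]=b_2/2\le1$.

For their analysis, \citet[Remark~2]{lee} discretize $\Lambda$. The densities are then probability mass functions, so that
\begin{equation}\label{eq:weights}
|w|\le\gamma .
\end{equation}
Their proof uses \eqref{eq:weights} when it takes $f(\lambda,\cdot)$ to be $\alpha\gamma$-Lipschitz and $\beta\gamma$-smooth. We allow any sample space. Appendix~\ref{sec:role} explains why unbounded weights require some restriction.

\section{The Main Result and Its Consequences}

\subsection{The Generalization Bound}

\begin{Theorem}\label{thm:main}
Let every $L(\lambda,\cdot)$ be convex, $\alpha$-Lipschitz and $\beta$-smooth, and let $a_j\le c/j$, where $\beta,c>0$. Suppose $b_3<\infty$, and put $M=2cb_3^2\,e^{(c\beta b_3)^2/2}$. Then for every $\kappa>0$ with $\kappa\ge c\beta\,\E[w^-]$,
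\[
|\Delta|\le\Big(1+\frac1\kappa\Big)\Big(\frac{M\alpha^2}{T}\Big)^{\frac1{\kappa+1}} .
\]
\end{Theorem}

\noindent\textbf{\emph{Discussion}}: The $i$-th sample can bias its own loss only through the $i$-th update. That update has length of order $\alpha/i$, and the rest of the run magnifies it by at most about $(T/i)^\kappa$. The bias is also at most one. The theorem is the average over $i$ of the smaller of these two estimates.

The choice $\kappa=\beta\gamma c(1-b_1)$ gives the main theorem of \citet{lee}.

\begin{Corollary}[{\citealp[Theorem~2]{lee}}]\label{cor:lee}
Let $\Lambda$ be discrete or, more generally, let \eqref{eq:weights} hold. Let $L$ and the step-sizes be as in Theorem~\ref{thm:main}. Then, with a constant $C$ that depends on neither $T$ nor $\alpha$,
\[
|\Delta|\le C\Big(\frac{b_2^2\alpha^2}{T}\Big)^{\frac1{\beta\gamma c(1-b_1)+1}} .
\]
\end{Corollary}

\begin{Remark}
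The original statement also asks that the step-sizes be non-increasing and at most $2/(\beta\gamma)$. We use neither condition. It leaves $C$ unspecified; the exponential factor in $M$ is what we pay for doing without co-coercivity. The constant does not conceal a dependence on $b_2$: on a discrete space, $b_3^2\le\gamma\sum_\lambda(p_t(\lambda)-p_0(\lambda))^2\le\gamma b_2^2$, and hence $M\le 2c\gamma e^{2c^2\beta^2\gamma}\,b_2^2$.
\end{Remark}

\begin{Remark}
As $\E[w^-]\le1$, we may always take $\kappa=c\beta$, whatever the proposal. In contrast, on a discrete space $\gamma(1-b_1)$ is at least the number of $\lambda$ with $p_t(\lambda)<p_0(\lambda)$. For example, let $c\beta=1$ and let $q$ be uniform on a grid with ten such points. Corollary~\ref{cor:lee} gives the rate $T^{-1/11}$, while Theorem~\ref{thm:main} gives $T^{-1/2}$.
\end{Remark}

\subsection{A Brief Discussion on Continuity}\label{sec:cont}

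The other result of \citet[Theorem~1, made precise as Theorem~3]{lee} is independent of the above. Let $(\Lambda,d)$ be a metric space. For Borel probability measures $\mu,\nu$ with finite second moments, the Wasserstein distance $\mathcal W(\mu,\nu)$ is the infimum of $(\E[d(\lambda,\lambda')^2])^{1/2}$ over couplings of $\lambda\sim\mu$ and $\lambda'\sim\nu$. The feature map of \eqref{eq:gnn} is $F(\mu)=\E_{\lambda\sim\mu}[H_K(\lambda)]$. A map is \emph{$s$-H\"older} if it sends points at distance $\delta$ to points at distance at most a fixed constant times $\delta^s$.

\begin{Theorem}\label{thm:cont}
If $\lambda\mapsto S_\lambda$ is bounded and $s$-H\"older, then $F$ is $r$-H\"older for every $0<r\le\min\{s,2\}$.
\end{Theorem}

\citet{lee} state the exponent $r=Ks/(Ks+2)$. It lies in this range exactly when $K(1-s)\le2$, which includes all Lipschitz parametrizations and all networks with at most two layers. For the remaining $(K,s)$, their exponent is false in general. So is their claim that a bounded activation makes the boundedness of $S_\lambda$ unnecessary. Counterexamples are in Appendix~\ref{sec:limits}.

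\section{Conclusion}

The generalization bound for the M-step of EMGNN follows from comparing the algorithm with a copy that omits one update. The comparison is short because every update has its own independent sample. It also shows that the exponent can be expressed through the mean negative weight, which equals the total variation distance between the posterior and the prior.

\appendix

\section{List of Notations}\label{sec:notation}

\begin{center}
\begin{tabular}{l|l}
\toprule
Posterior, prior, proposal, signed weight & $p_t,\ p_0,\ q,\ w$\\
Loss, weighted loss, objective, gap & $L,\ f,\ J,\ \Delta$\\
Step-size, update, output & $a_j,\ \Gamma_j,\ \out$\\
Lipschitz, smoothness and step-size constants & $\alpha,\ \beta,\ c$\\
Constants of the weights (Section~\ref{sec:assume}) & $b_1,\ b_2,\ b_3,\ \gamma$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}

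The only earlier proof of Corollary~\ref{cor:lee} that we know is that of \citet{lee}. It invokes Theorem~2.2, Lemmas~2.5, 3.3, 3.7 and~3.11, and the proof of Theorem~3.12 of \citet{hrs}. Like the last of these, it is phrased for random selection from a stored sample. We work directly with the single pass to which the theorem refers, and we neither need nor claim uniform stability. The shape of the bound is due to \citet{hrs}. So is the idea of controlling early samples by the boundedness of the loss, which survives as the minimum in \eqref{eq:sum}.

\citet{kl} are closest in setting. They treat one pass with on-average stability and obtain a bound of the same shape, with expected curvature in the exponent. Their non-convex theorem extends the technique of \citet{hrs}, assumes a Lipschitz Hessian, and requires $c=O(1/\log^2T)$. \citet{zhang} average over the time at which the perturbed sample is first used, in order to sharpen uniform stability bounds for several passes.

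Our individual tools are also known. Bounding generalization by removing a sample is classical; see \citet{be}. A run that omits one sample while keeping all other steps is the counterfactual SGD of \citet{hnm}, who use it to estimate influence. Expanding a squared distance and using monotonicity in place of co-coercivity appears in \citet{ly} and \citet{bfgt}. \citet{rr} show that negative curvature governs the stability of gradient descent. What we add is their combination for a single pass, where the expansion factors are independent and the estimate reduces to the expectation of one product.

\section{Theoretical Discussions}

\subsection{The Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lee}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $w_j=w(\lambda_j)$, $g=f-J$ and $\Delta_i=\E[g(\lambda_i,\out)]$. Then $\Delta$ is the average of the $\Delta_i$, and $|\Delta_i|\le1$ by \eqref{eq:bounded}.

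Expanding the square and applying \eqref{eq:mono} to $L(\lambda_j,\cdot)$ gives
\[
\norm{\Gamma_j(\theta)-\Gamma_j(\theta')}^2\le\norm{u-a_jw_jv}^2\le\rho_j\norm{\theta-\theta'}^2,
\qquad \rho_j=1+2a_j\beta w_j^-+(a_j\beta w_j)^2 .
\]
The factor $\rho_j$ depends only on $\lambda_j$, and $\E[\rho_j]\le\exp\big(2\kappa/j+(c\beta b_3/j)^2\big)$.

Let $\out_{-i}$ be the output when $\Gamma_i$ is omitted from the composition. The two runs are at most $a_i\alpha|w_i|$ apart after step $i$, and they apply the same maps afterwards. By independence, together with $\sum_{j=i+1}^T j^{-1}\le\log(T/i)$ and $\sum_{j>i}j^{-2}\le1$,
\begin{equation}\label{eq:product}
\E\norm{\out-\out_{-i}}^2
\le\E\Big[(a_i\alpha w_i)^2\prod_{j=i+1}^T\rho_j\Big]
\le\Big(\frac{c\alpha b_3}{i}\Big)^2\Big(\frac Ti\Big)^{2\kappa}e^{(c\beta b_3)^2}.
\end{equation}

Since $\out_{-i}$ is independent of $\lambda_i$, we have $\E[g(\lambda_i,\out_{-i})]=0$. Moreover, $g(\lambda_i,\cdot)$ is Lipschitz with constant $\alpha(|w_i|+b_2)$, whose root mean square is at most $\alpha(b_3+b_2)\le2\alpha b_3$. Cauchy--Schwarz and \eqref{eq:product} therefore give
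\[
|\Delta_i|=\big|\E[g(\lambda_i,\out)-g(\lambda_i,\out_{-i})]\big|
\le\frac{M\alpha^2T^\kappa}{i^{\kappa+1}}=\Big(\frac\tau i\Big)^{\kappa+1},
\qquad \tau=T\Big(\frac{M\alpha^2}{T}\Big)^{\frac1{\kappa+1}}.
\]
Finally, comparing a non-increasing sum with its integral,
\begin{equation}\label{eq:sum}
|\Delta|\le\frac1T\sum_{i=1}^T|\Delta_i|
\le\frac1T\int_0^\infty\min\big\{1,(\tau/y)^{\kappa+1}\big\}\,\mathrm{d}y
=\Big(1+\frac1\kappa\Big)\frac\tau T ,
\end{equation}
which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lee}]
If $b_1=1$, then $\E[w]=0$ forces $w=0$ almost surely, so $\Delta=0$. Otherwise $b_2>0$, and \eqref{eq:weights} gives $b_3\le\gamma$ and $\E[w^-]\le\gamma(1-b_1)$. Apply Theorem~\ref{thm:main} with $\kappa=\beta\gamma c(1-b_1)$, and take $C=(1+1/\kappa)(M/b_2^2)^{1/(\kappa+1)}$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:cont}}

\begin{proof}
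Bounded $s$-H\"older matrix-valued maps are closed under products, because $AB-A'B'=(A-A')B+A'(B-B')$. They are also closed under composition with $\sigma$. Hence $H_K$ is bounded and $s$-H\"older. It is then $r$-H\"older, with some constant $C'$: use $\delta^s\le\delta^r$ at distances $\delta\le1$, and boundedness at larger distances. For any coupling of $\mu$ and $\nu$, Jensen's inequality gives
\[
\norm{F(\mu)-F(\nu)}\le C'\,\E[d(\lambda,\lambda')^r]\le C'\big(\E[d(\lambda,\lambda')^2]\big)^{r/2}.
\]
Take the infimum over couplings.
\end{proof}

\section{Miscellaneous Discussions}

Nothing in this section is used in the proofs above.

\subsection{The Role of Assumptions \eqref{eq:bounded} and \eqref{eq:weights}}\label{sec:role}

One could read the normalization of \citet{lee} as requiring $f(\lambda,\theta)\in[0,1]$ for all $\theta\in\R^d$. Under that reading, their bound holds for arbitrary densities, but for a degenerate reason. A bounded convex or concave function on $\R^d$ is constant, so $f$ does not depend on $\theta$ and $\Delta=0$. This is why we assume only \eqref{eq:bounded}.

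Outside this degenerate case, \eqref{eq:weights} cannot simply be deleted from Corollary~\ref{cor:lee}. Take $\Lambda=(0,1]$ with Lebesgue measure, $q=p_0=1$ and $p_t(\lambda)=\lambda^{-3/4}/4$, so that $\gamma=1$. The set $B=\{w\ge1/\alpha\}$ has measure $m=(4+4/\alpha)^{-4/3}$. On $\Theta=[0,1]$, let $L(\lambda,\theta)=\theta/w(\lambda)$ for $\lambda\in B$, and $L=0$ otherwise. This loss is linear and $\alpha$-Lipschitz, and $f(\lambda,\theta)=\theta\mathbf 1_B(\lambda)\in[0,1]$.

Choose $\beta=1/4$ and $T=c=a_1=\theta_0=1$. Then $\out=1-\mathbf 1_B(\lambda_1)$, with no projection needed, and $|\Delta|=m(1-m)$. As $\alpha\to0$, this is of order $\alpha^{4/3}$. For a fixed $C$, the bound in Corollary~\ref{cor:lee} would be $O(\alpha^{8/5})$, which is smaller.

\subsection{The Range of Theorem~\ref{thm:cont}}\label{sec:limits}

Both examples have two nodes, scalar features and $W^k=1$.

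\medskip\noindent\textbf{\emph{The exponent}}: Let $0<s<1$, $\Lambda=[0,1]$, $\mathbf x=(1,1)^\top$ and $S_\lambda=(1+\lambda^s)\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with the ReLU activation. Then $H_K(\lambda)=(1+\lambda^s)^K\mathbf x$. The point masses at $\lambda$ and $0$ are at Wasserstein distance $\lambda$, while their features are at least $\lambda^s$ apart. So $F$ is not $r$-H\"older for any $r>s$. In particular, $r=Ks/(Ks+2)$ fails whenever $K(1-s)>2$.

\medskip\noindent\textbf{\emph{Boundedness}}: Let $\Lambda=[0,\infty)^2$, $S_{(y,z)}=\left(\begin{smallmatrix}y&z\\z&0\end{smallmatrix}\right)$, $\mathbf x=(1,0)^\top$, $K=2$ and $\sigma=\tanh$. The parametrization is Lipschitz, and the second coordinate of $H_2$ is $\tanh(z\tanh y)$. This vanishes at $(0,n)$, while its value at $(1/n,n)$ tends to $\tanh 1$. Considering point masses again, $F$ is not uniformly continuous, and so it has no H\"older exponent.

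\end{document}
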